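# How Little Can the Bags Be? Optimal Rates, up to Logarithms, for Causal Inference with Black-Box Convex Least-Squares Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal bag of little bootstraps scales to $n$ observations by never fitting a learner on more than $b$ of them. Its coverage theory assumes that the errors of these small fits are negligible after averaging. We determine how small $b$ can be for any procedure of this kind. The learner is a black box that performs weighted least squares over a bounded, absolutely convex class with entropy exponent $p\in(0,2)$. The class contains the outcome regressions, outcomes are bounded, and overlap holds. A procedure may call the learner polynomially many times, on adaptively chosen bags with arbitrary weights and pseudo-outcomes. In the worst case over such classes, and up to logarithmic factors, the optimal squared error for an outcome regression is $n^{-2/(2+p)}+b^{-\max\{1/p,\,2/p-1\}}$. The optimal error for the average treatment effect is $n^{-1/2}+b^{-1/p}$. Thus small fits of a nonlinear learner can be combined to reach the full-sample minimax rate, and root-$n$ estimation has the threshold $b=n^{p/2}$. The upper bounds need no propensity model. The lower bounds persist when a correct propensity learner with exponent $\max\{p,1\}$ is supplied. For $p\ge1$, the rates are attained in $O(\log n)$ parallel passes over the data for regression, and in one pass for the treatment effect.

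## 1 Introduction

Causal estimators increasingly rely on flexible learners, both for outcome regressions in double machine learning (DML) [3] and for minimax balancing weights [4–6]. The cost of these learners usually grows faster than linearly with the sample size. With millions of records, even one fit can be out of reach.

Building on the bag of little bootstraps [2], Kosko, Bargagli-Stoffi, Wang and Santacatterina [1] address this with the causal bag of little bootstraps (cBLB). It splits the data into bags of size $b$, fits the learner within each bag, and resamples the resulting per-unit contributions. The method is attractive because existing software can be used unchanged.

The coverage theorem in [1] assumes that the remainders of the small fits average to $o_p(n^{-1/2})$. This condition carries the main difficulty, because averaging reduces variance and leaves a common bias in place. Suppose both nuisance classes have entropy of order $t^{-p}$ at scale $t$. The usual product-rate argument then requires $b\gg n^{(2+p)/4}$. It is natural to ask whether a better use of the same software permits smaller bags, and where the limit lies.

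### 1.1 Contribution

We answer both questions for least-squares learners over absolutely convex classes, under Assumptions 1 and 2 below. The table gives the bag sizes that are necessary and sufficient, up to logarithmic factors, in the worst case over classes and with polynomially many fits.

| Goal | $0<p\le1$ | $1\le p<2$ |
|---|---|---|
| Full-sample minimax rate for an outcome regression | $n^{2p/(4-p^2)}$ | $n^{2p/(2+p)}$ |
| Root-$n$ rate for the average treatment effect (ATE) | $n^{p/2}$ | $n^{p/2}$ |

Three ideas give these results.

First, one call to the learner can convert the residuals of one bag into pseudo-outcomes on another. Averaging these pseudo-outcomes and refitting yields a divide-and-conquer method for nonlinear learners. It uses no features, gradients or tuning parameters.

Second, the residuals from fitting pure noise are nearly orthogonal to the whole class. They show which observations can be discarded, and so let the learner design its own bags. This gives the rates for $p<1$.

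Third, a class can contain a function that no small fit reveals, even though a full-sample fit would exploit it. This gives lower bounds against all adaptive procedures. In particular, for $p\ge1$, a correct propensity learner of the same complexity does not lower the threshold for the ATE.

### 1.2 The Natality Analysis: A Setting Where the Bag Size Needs a Justification

The study of smoking and birthweight in [1] has $n=2{,}980{,}739$. It uses $b=1{,}192$ for minimax weights and $b=9{,}935$ for DML. The two 95% intervals, $(-223.3,-215.4)$ and $(-189.1,-181.0)$ grams, are disjoint. Bag size is only one possible cause, but the example shows that systematic error can dominate at this scale.

For $p=1$, ignoring constants and logarithms, the product-rate requirement is $n^{3/4}\approx72{,}000$. The threshold proved here is $n^{1/2}\approx1{,}700$.

### 1.3 Related Work

Averaging local fits is rate optimal for kernel ridge regression, which is linear in the outcomes [8]. For nonlinear estimators, averaging needs a model-specific bias correction [9] or can lose uniform accuracy [10]. Multi-round methods combine a global gradient with a local curvature estimate [11, 12]. The outer iteration of our Algorithm 1 is of this type, specifically the iterative Hessian sketch [12]. Those methods need an explicit parametrization, whereas we obtain the gradient from the black box. Nyström balancing [13] likewise needs access to the kernel.

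Repeated calls on small subsets solve linear programs [14] and noiseless regression problems [15]. Our outcomes are noisy, and bias is the central issue. The thinning step in Lemma A.6 adapts the cube method [16] and constructive discrepancy minimization [17, 18], and it is related to kernel thinning [19]. Lemma A.5 uses repeated halving by leverage scores, as in [20].

The efficiency of full-sample minimax weights is established in [4, 5], and their dual form as a regression problem is known [7]. We use that duality with a smaller penalty suited to averaging over bags.

Structure-agnostic theory studies what can be achieved from black-box fits with given error guarantees [21, 22]. It does not cap the size of each fit. Query lower bounds for kernel methods count Gram matrix entries [23, 24]. Our lower bound combines the random-sign perturbation of [25] with a new argument that hides it from the learner. The rate $b^{-1/p}$ is familiar from a single least-squares fit when $p>2$ [26]. Here it arises for $p<2$, as the error that remains after noise has been averaged out.

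**Paper Organization.** Section 2 defines the model. Section 3 gives the algorithms and their properties. Section 4 concludes, and Appendix A contains the proofs.

## 2 Setup: Black-Box Learners on Little Bags

### 2.1 Data and Function Class

We observe i.i.d. triples $(X_i,A_i,Y_i)$, $i\le n$, with $A_i\in\{0,1\}$. Write $m_a(x)=E[Y\mid X=x,A=a]$ and $\pi_a(x)=P(A=a\mid X=x)$. Under consistency and ignorability, the ATE is $\theta=E[m_1(X)-m_0(X)]$.

**Assumption 1.** We have $|Y|\le1$, and $\pi_0,\pi_1\ge\kappa$ for a fixed $\kappa\in(0,1/4]$. Both $m_0$ and $m_1$ belong to a class $\mathcal F$.

**Assumption 2.** The class $\mathcal F$ is convex and symmetric, its functions take values in $[-1,1]$, and its restriction to any finite set is closed. Let $H(t,N)$ be the largest log covering number of $\mathcal F$ at radius $t$ in the maximum norm on $N$ points. For some $p\in(0,2)$ and $L\ge1$,
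$$H(t,N)\le L\,t^{-p}\log^L(eN/t)\qquad(0<t\le1,\ N\ge1).$$

Sobolev balls of smoothness $\beta>d/2$ on $[0,1]^d$ satisfy this with $p=d/\beta$. Bounded univariate functions of bounded variation, and additive models with a fixed number of such components, satisfy it with $p=1$.

We assume the usual measurability of suprema and put $q=\max\{p,1\}$. We write $u\lesssim v$ for $u\le C(\log n)^Cv$, where $C$ depends only on $p,L,\kappa$ and, in lower bounds, on the exponent $k$ below. The notation $O(\cdot)$ hides no logarithms. The empirical measure of a set $S$ of units is $\mathbb P_S$, and that of the whole sample is $\mathbb P_n$. A signed measure $\mu$ has total variation $\|\mu\|$.

### 2.2 Calls and Schemes

Let $10\le b\le n$. A **call** specifies at most $b$ points $x_i$, weights $w_i>0$ and real pseudo-outcomes $y_i$. The **learner** is a fixed map that returns some element of
$$\arg\min_{f\in\mathcal F}\sum_iw_i\{y_i-f(x_i)\}^2 .$$

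A **$b$-scheme** is a randomized algorithm that sees all the data and knows $p,L,\kappa$. It may choose its calls adaptively, evaluate the returned functions anywhere, and use unlimited computation. It has no other access to $\mathcal F$. It is **polynomial** if it makes at most $n^k$ calls for a fixed $k$. The cBLB with this learner is one example.

### 2.3 Transport Calls

Let $\alpha\ge0$ be a measure and $\mu$ a signed measure, together supported on at most $b$ units. For $\eta>0$, let $\mathrm{Transport}(\mu,\alpha,\eta)$ be the call with $w_i=\alpha_i/\eta+|\mu_i|/n$ and $y_i=\mu_i/w_i$. Its output $f$ minimizes
$$\frac{\alpha(f^2)}{2\eta}-\mu(f)+\frac{|\mu|(f^2)}{2n}.$$

The first-order condition says that, for all $h\in\mathcal F$,
$$\mu(h-f)-\alpha\{f(h-f)\}/\eta\le|\mu|\{f(h-f)\}/n .$$
Since $f(h-f)\le1$ and $\mathcal F$ is symmetric,
$$\sup_{h\in\mathcal F}\big|\mu(h)-\alpha(fh)/\eta\big|\le\mu(f)-\alpha(f^2)/\eta+\|\mu\|/n. \tag{1}$$
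So the weights $f/\eta$ make $\alpha$ imitate $\mu$ over the whole class. With $\alpha=0$, the call maximizes $\mu(f)$ to within $\|\mu\|/n$.

## 3 Fitting and Balancing with Little Bags

**Algorithm 1: Outcome regression in arm $a$.** Let $N$ be the number of units in the arm. If $N\le b$, fit them directly. Otherwise:

1. Randomly partition the arm into bags $S_1,\dots,S_s$ with sizes in $[b/5,b/2]$. Set $f_0=0$.
2. For $t=0,\dots,\lceil3\log n\rceil-1$:
   - For each bag, compute $g_j=n\cdot\mathrm{Transport}\big((Y-f_t)\mathbb P_{S_j},\,\mathbb P_{S_1},\,1/n\big)$.
   - Set $\bar g=\sum_j(|S_j|/N)\,g_j$.
   - Let $f_{t+1}$ be the equally weighted fit on $S_1$ to the pseudo-outcomes $f_t+\bar g/2$.
3. Return the last iterate as $\hat m_a$.

**Algorithm 2: ATE with penalty $\eta$.**

1. Partition the sample into $\lceil n/b\rceil$ bags of nearly equal size.
2. For each bag $S$ and arm $a$, compute $f=\mathrm{Transport}(\mathbb P_S,\,\mathbf 1\{A=a\}\mathbb P_S,\,\eta)$. Set $\gamma_{a,i}=f(X_i)/\eta$ for $i\in S$.
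3. Fit $\hat m_a$ on the first $b$ units of arm $a$, or on the whole arm if it is smaller.
4. Return $\hat\theta=n^{-1}\sum_i\hat\theta_i$, where $\hat\theta_i=\hat\psi_i(1)-\hat\psi_i(0)$ and
$$\hat\psi_i(a)=\hat m_a(X_i)+\mathbf 1\{A_i=a\}\,\gamma_{a,i}\{Y_i-\hat m_a(X_i)\}.$$

Let $\phi_i$ denote $\hat\theta_i$ with $m_a$ and $1/\pi_a(X_i)$ in place of $\hat m_a$ and $\gamma_{a,i}$. Then $\phi_i-\theta$ is the efficient influence function of the nonparametric model.

### 3.1 Properties

**Theorem 1 (Outcome regression).** *Suppose Assumptions 1 and 2 hold.*

*(i) If $p\ge1$, then with probability $1-O(1/n)$ the output of Algorithm 1 satisfies*
$$\|\hat m_a-m_a\|_{L_2(P)}^2\lesssim n^{-2/(2+p)}+b^{-1/p}.$$

*(ii) If $p<1$, there is a polynomial $b$-scheme whose output satisfies, with probability $1-O(1/n)$,*
$$\|\hat m_a-m_a\|_{L_2(P)}^2\lesssim n^{-2/(2+p)}+b^{1-2/p}.$$

*Proof sketch.* For $p\ge1$, all bags have comparable $L_1$ norms on $\mathcal F$, up to an additive $b^{-1/p}$. By (1), $\bar g$ represents the full-sample gradient to that accuracy, and the iteration contracts. For $p<1$, noise fits identify $b$ points from which every function in the class can be recovered linearly.

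**Theorem 2 (Treatment effect).** *Suppose Assumptions 1 and 2 hold. Let $\Delta=C(\log n)^C(b^{-1/p}+n^{-1})$ with $C=C(p,L,\kappa)$ large enough, and let $\eta\ge\Delta\log n$. Use Algorithm 2 if $p\ge1$. If $p<1$, replace its first two steps by the polynomial $b$-scheme in Appendix A.5.*

*(i) Uniformly over distributions, classes and learners, $\hat\theta-\theta=O_p(n^{-1/2}+\eta)$.*

*(ii) Fix $P$ and $\mathcal F$. Suppose that $\eta=o(n^{-1/2})$ and that $1/\pi_0$ and $1/\pi_1$ lie in the $L_2(P)$ closure of the span of $\mathcal F$. Then*
$$\frac1{\sqrt n}\sum_i(\hat\theta_i-\phi_i)=o_p(1),\qquad\frac1n\sum_i(\hat\theta_i-\phi_i)^2=o_p(1). \tag{2}$$
*Hence $\hat\theta$ attains the nonparametric efficiency bound. If $\operatorname{Var}(\phi_1)>0$, the Wald interval based on the sample variance of the $\hat\theta_i$ has asymptotically nominal coverage.*

*Proof sketch.* Overlap implies that a function which is small on one arm of a bag is small in $L_1$ on the whole bag. Inequality (1) then bounds both the imbalance and the norm of the weights.

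The relations (2) are the aggregation conditions assumed in the appendix of [1]. A suitable $\eta$ exists once $b$ exceeds $n^{p/2}$ by a large enough power of $\log n$. The closure condition is automatic when the span of $\mathcal F$ is dense, and it requires no rate of approximation.

**Theorem 3 (Lower bounds).** *Fix $p\in(0,2)$, $k\ge1$ and $L\ge L_0(p)$, and let $n$ be large. Give the scheme a second learner, for a class $\mathcal G$ that contains $2\pi_1-1$ and satisfies Assumption 2 with exponent $q$. Consider any $b$-scheme making at most $n^k$ calls to the two learners. For each of the following inequalities, there is an instance satisfying Assumptions 1 and 2 on which it holds with probability at least $1/3$:*
$$\|\hat m_1-m_1\|_{L_2(P)}^2\gtrsim n^{-2/(2+p)}+b^{-\max\{1/p,\,2/p-1\}},$$
$$|\hat\theta-\theta|\gtrsim n^{-1/2}+b^{-1/p}.$$
*An instance consists of a covariate space, a distribution, the classes and their learners. It may depend on $n$ and $b$.*

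*Proof sketch.* We build a class of small entropy whose restriction to every bag contains a Euclidean ball. We then add the true regression function, made of random signs, and take the symmetric convex hull. With high probability, no residual vector produced by the scheme correlates with that function strongly enough to change a fit. The scheme therefore learns nothing about the confounding.

The construction for $p<1$ also reproduces full-sample fits under other losses, for every $p$.

**Proposition 4 (Other criteria).** *Suppose Assumption 2 holds, and fix any $x_1,\dots,x_n$. Let $Q(f)=n^{-1}\sum_i\ell_i(f(x_i))$, where the $\ell_i$ are known convex functions on $[-1,1]$ with $n^{-1}\sum_i\|\ell_i'\|_\infty\le1$ and $n^{-1}\sum_i\operatorname{Lip}(\ell_i')\le1$. With probability $1-O(1/n)$, a polynomial $b$-scheme returns $f\in\mathcal F$ with*
$$Q(f)-\min_{\mathcal F}Q\lesssim b^{-1/p}+n^{-1}.$$

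After rescaling, this covers the Huberized hinge loss used for policy learning in [1], minimized over $\mathcal F$ with bounded residual weights. It also covers every multinomial bootstrap reweighting of that loss.

#### 3.1.1 Computational complexity

Algorithm 1 makes $O((n/b)\log n)$ calls in $O(\log n)$ parallel rounds. Algorithm 2 makes $2\lceil n/b\rceil+2$ nonadaptive calls, the same order as the cBLB.

If a fit costs $b^c$, the total fitting costs at the thresholds are $n^{1+2p(c-1)/(2+p)}$ and $n^{1+p(c-1)/2}$, up to logarithms. For $c>1$ and $1\le p<2$, both are polynomially smaller than the cost $n^c$ of one full-sample fit. For $p<1$ we claim only that the number of calls is polynomial.

### 3.2 Practical Considerations

**Choice of penalty.** The usual tuning of minimax weights trades squared imbalance against the variance of the sample on which they are computed. When bags are averaged, the relevant variance is that of the whole sample. For $p\ge1$, the choice $\eta=n^{-1/2}/\log n$ needs no knowledge of $p$ or $L$. It meets the conditions on $\eta$ in Theorem 2 once $b\ge n^{p/2}(\log n)^{C'}$ with $C'$ large enough.

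**Size of the bags.** The right side of (1) is computed from the fit, and (1) holds without any entropy condition. Algorithm 2 therefore gives an upper bound on its own worst-case imbalance. This bound can be compared with the standard error to check whether $b$ is large enough.

## 4 Conclusions

For black-box least-squares learners over absolutely convex classes, we have determined the worst-case statistical cost of limiting each fit to $b$ points, up to logarithms. Bags much smaller than the sample suffice, provided the learner is given suitable weights and pseudo-outcomes. Below the thresholds, no polynomial number of calls helps.

Several limitations remain. First, the calls are solved exactly and may involve very unequal weights. We do not study numerical stability or report simulations. Second, the hard class is the convex hull of two reproducing kernel Hilbert space balls. A particular learner, such as ridge regression with one kernel, may tolerate smaller bags. Third, a propensity class with exponent below $\max\{p,1\}$ may lower the threshold for the ATE. Fourth, Proposition 4 concerns the surrogate loss and gives no inference on the optimal policy value. Finally, it is open whether polylogarithmically many passes suffice when $p<1$.

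## Appendix A: Proofs

**Proof roadmap.** Section A.1 collects three tools, and Section A.2 analyzes Algorithm 1. Section A.3 uses noise fits to prove Theorem 1(ii). Section A.4 uses them to compress measures. Sections A.5 and A.6 prove Theorems 2 and 3. We may assume throughout that $n$ exceeds a constant.

### A.1 Tools

**Lemma A.1 (Relative deviations).** *Fix $x_1,\dots,x_N$ with $N\le n$. Let the multipliers $\xi_i$ be of one of two kinds:*

*(a) independent, with mean one and values in $[0,1/\kappa]$, in which case put $d=N$;*

*(b) $\xi_i=(N/d)\mathbf 1\{i\in S\}$ for a uniformly random subset $S$ of size $d$.*

*There is $\zeta\lesssim d^{-1/q}$ such that, with probability at least $1-n^{-3}$, for all $f\in\mathcal F$ and $g\in\{f_+,|f|,f^2\}$,*
$$\Big|\frac1N\sum_i(\xi_i-1)g(x_i)\Big|\le\sqrt{\zeta\bar g}+\zeta,\qquad\text{where }\bar g=\frac1N\sum_ig(x_i).$$

*Proof.* Treat each of the three transformed classes separately. Each has values in $[0,1]$ and entropy at most $H(t/2,N)$. Let $J$ be the least integer with $2^{-J}\le d^{-1/q}$. For $1\le j\le J$, let $c_j$ be a point of a minimal $2^{-j}$-cover that is within $2^{-j}$ of $g$. Put $g_j=(c_j-2^{-j})_+$ and $g_0=0$.

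Then $0\le g_j\le g$ and $g-g_j\le2^{1-j}$. So $D_j=g_j-g_{j-1}$ satisfies $|D_j|\le\min\{g,2^{2-j}\}$, and its mean square is at most $2^{2-j}\bar g$. The logarithm of the number of possible $D_j$ is $\lesssim2^{jq}$.

Bernstein's inequality applies in both cases; in (b) it follows from Hoeffding's comparison with sampling with replacement [28]. A union bound gives, with the stated probability and simultaneously for all increments,
$$\Big|\frac1N\sum_i(\xi_i-1)D_j(x_i)\Big|\lesssim\sqrt{\bar g\,2^{j(q-1)}/d}+2^{j(q-1)}/d .$$
Because $q\ge1$, we have $2^{j(q-1)}/d=O(d^{-1/q})$. Sum over the $O(\log n)$ levels. The remainder $g-g_J$ contributes $O(2^{-J})$, since the average multiplier is at most $1/\kappa$. ∎

In the next lemma, $x_1,\dots,x_N$ are the covariates in arm $a$ and $\|\cdot\|_N$ is their empirical $L_2$ norm.

**Lemma A.2 (From optimization error to estimation error).** *Let $T$ be a linear map from the span of $\mathcal F$ to $\mathbb R^N$, chosen without using the outcomes. Suppose $\|Tf\|_N=O(\max_i|f(x_i)|)$ on that span, and $\|Tf-f\|_N\le\varepsilon$ on $\mathcal F$. With probability $1-O(1/n)$, every $\hat f\in\mathcal F$ and $\tau\ge0$ with $\|Y-T\hat f\|_N^2\le\|Y-Tm_a\|_N^2+\tau$ satisfy*
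$$\|\hat f-m_a\|^2_{L_2(P)}\lesssim n^{-2/(2+p)}+\varepsilon^2+\tau.$$

*Proof.* We have $N\ge\kappa n/2$ except with exponentially small probability. Let $U_i=Y_i-m_a(x_i)$. We use two standard consequences of the localized entropy integral [27, Chapters 13–14]. For some $r_n\lesssim n^{-2/(2+p)}$, with probability $1-O(1/n)$:

- $\langle U,v\rangle_N\le\|v\|_N^2/4+r_n$ for all $v\in T(\mathcal F-m_a)$;
- $E[f^2(X)\mid A=a]\le2\|f\|_N^2+r_n$ for all $f\in\mathcal F$.

The first applies conditionally on the design and on $T$. The set $T(\mathcal F-m_a)$ is convex, contains zero, and inherits the entropy bound of $\mathcal F$.

For $v=T(\hat f-m_a)$, the hypothesis gives $\|v\|_N^2\le2\langle U,v\rangle_N+2\varepsilon\|v\|_N+\tau$. Hence $\|v\|_N^2=O(r_n+\varepsilon^2+\tau)$. Also $\|\hat f-m_a\|_N\le\|v\|_N+2\varepsilon$. Apply the second fact to $(\hat f-m_a)/2\in\mathcal F$ and use overlap. ∎

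**Lemma A.3 (Frank–Wolfe; see [29]).** *Let $Q$ be convex on $\mathcal F$, with negative gradient $\mu_f$ at $f$ and $Q(0)-\min Q\le1$. Suppose*
$$Q(f+\lambda(h-f))\le Q(f)-\lambda\mu_f(h-f)+\beta\lambda^2/2\qquad(f,h\in\mathcal F,\ 0\le\lambda\le1),$$
*where $\beta\ge1$. Suppose also that for each $f$ we can find $h\in\mathcal F$ maximizing $\mu_f$ to within $e(f)$. Then $O(\beta n^2)$ such maximizations yield $f\in\mathcal F$ with*
$$Q(f)-\min Q\le\sup_{h\in\mathcal F}\mu_f(h-f)\le n^{-1}+e(f).$$

*Proof.* Start at $f=0$. Stop if the approximate maximizer has $\mu_f(h-f)\le1/n$. Otherwise move toward $h$ with $\lambda=1/(\beta n)$, which lowers $Q$ by at least $1/(2\beta n^2)$. The first inequality in the conclusion is convexity. ∎

### A.2 Proof of Theorem 1(i)

If $N\le b$, Lemma A.2 applies directly. Otherwise write $\mathbb P_j=\mathbb P_{S_j}$, let $\bar{\mathbb P}$ be the empirical measure of the arm, and put $Q(f)=\frac12\bar{\mathbb P}(Y-f)^2$.

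By Lemma A.1(b) and a union bound, there is $\zeta\lesssim b^{-1/p}$ such that, with probability $1-O(1/n)$,
$$|\mathbb P_jg-\bar{\mathbb P}g|\le\tfrac12\bar{\mathbb P}g+\zeta \tag{3}$$
for all $j$, all $f\in\mathcal F$ and $g\in\{|f|,f^2\}$. In particular, $\mathbb P_j|f|\le3\mathbb P_1|f|+4\zeta$.

**The gradient is transported.** Let $f=g_j/n$. Since $|Y-f_t|\le2$, the right side of (1) is at most
$$6(\mathbb P_1f^2)^{1/2}-n\,\mathbb P_1f^2+8\zeta+2/n\le8\zeta+11/n=:e.$$
Averaging over bags gives
$$\sup_{h\in\mathcal F}\big|\bar{\mathbb P}\{(Y-f_t)h\}-\mathbb P_1(\bar gh)\big|\le e. \tag{4}$$

**The iteration contracts.** The step $f_{t+1}-f_t$ minimizes $M(v)=\mathbb P_1v^2-\mathbb P_1(\bar gv)$ over $v\in\mathcal F-f_t$. For every such $v$ we have $v/2\in\mathcal F$, so (3) and (4) give
$$Q(f_t+v)-Q(f_t)-e'\le M(v)\le\tfrac32\bar{\mathbb P}v^2-\bar{\mathbb P}\{(Y-f_t)v\}+e',$$
where $e'=2e+4\zeta$.

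Let $f^\circ$ minimize $Q$. At $v=(f^\circ-f_t)/3$, the right side equals $\{Q(f^\circ)-Q(f_t)\}/3+e'$. Therefore
$$Q(f_{t+1})-Q(f^\circ)\le\tfrac23\{Q(f_t)-Q(f^\circ)\}+2e'.$$
After $\lceil3\log n\rceil$ rounds the gap is at most $1/n+6e'\lesssim b^{-1/p}$. Lemma A.2, with $T$ the evaluation map, completes the proof. ∎

### A.3 Noise Fits and Proof of Theorem 1(ii)

Take $d\le b$ points, nonzero numbers $a_i\in[-1,1]$, and $\delta>0$. Put
$$K=\{(a_if(x_i)/\delta)_{i\le d}:f\in\mathcal F\}.$$
A **noise fit** draws $g\sim N(0,I_d)$ and computes its Euclidean projection $v$ onto $K$ and the residual $r=g-v$. This is one call, with weights $a_i^2$ and pseudo-outcomes $\delta g_i/a_i$.

**Lemma A.4.** *Let $(\log n)^{-4}\le\vartheta\le1$. There is $\delta\lesssim d^{-1/p}$, not depending on the points or on the $a_i$, such that:*

1. $\sup_{f\in\mathcal F}|\sum_ir_ia_if(x_i)|\le\delta\|g\|^2/4$;
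2. $E\|v\|^2\le\vartheta d$;
3. $P(|\langle y,r\rangle|>t)\le2e^{-t^2/2}$ *for every fixed unit vector $y$.*

*Proof.* For $u\in K$, projection gives $\langle r,u\rangle\le\langle r,v\rangle\le\|r+v\|^2/4$. With symmetry of $K$, this proves part 1. The map $g\mapsto r$ is odd and 1-Lipschitz, so Gaussian concentration proves part 3.

For part 2, put $t=\vartheta/6$ and choose $\delta\lesssim d^{-1/p}$ so that Assumption 2 gives $H(t\delta,d)\le\vartheta d/4$. Cover $K$ in the maximum norm at radius $t$, and let $u$ be a centre within $t$ of $v$. Since $0\in K$, we have $\langle r,v\rangle\ge0$ and $\|r\|\le\|g\|$. Also $\|g-u\|\le\|r\|+t\sqrt d$. Hence
$$\|v\|^2\le\|g\|^2-\|r\|^2\le2\langle g,u\rangle-\|u\|^2+2t\sqrt d\,\|g\|+t^2d .$$
For each fixed centre, $E\exp(\langle g,u\rangle-\|u\|^2/2)=1$. By Jensen's inequality, the expected maximum of $2\langle g,u\rangle-\|u\|^2$ over centres is at most $2H(t\delta,d)$. So $E\|v\|^2\le\vartheta d/2+3td=\vartheta d$. ∎

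Below, a **trial** is a random experiment whose success can be checked and has probability at least $1/2$. We repeat each trial until it succeeds, at most $n$ times. Only polynomially many successes are needed, so all are obtained with probability $1-O(1/n)$.

**Lemma A.5 (Linear recovery).** *Given $N\le n$ points, a polynomial $b$-scheme finds, with probability $1-O(1/n)$, a subset $S$ of at most $b$ points and a linear map $R:\mathbb R^S\to\mathbb R^N$ such that*
$$\|Rv\|_N=O(\|v\|_\infty),\qquad\sup_{f\in\mathcal F}\|f-R(f|_S)\|_N\lesssim b^{1/2-1/p}.$$

*Proof.* Let $d=\lfloor b/4\rfloor$. If $d<\log^4n$, take $R=0$. Otherwise put $\vartheta=(\log n)^{-4}$ and $\lambda=1/\log n$.

We reduce a weighted point set in stages, starting from weights $1/N$. Suppose $n'>b$ points remain, with weights $w_i$ of total $W$. At least $n'/2$ of them have $w_i\le2W/n'$. Arrange at least $n'/4$ of these in disjoint groups of size $d$. In each group put $a_i=(n'w_i/2W)^{1/2}$ and $z_f=(a_if(x_i))_i$.

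**A subspace for each group.** Perform $16d$ independent noise fits. Collect the vectors $g,v,r$ as the rows of matrices $\mathbf G,\mathbf V,\mathbf R$. The trial succeeds if:

- every row of $\mathbf G$ has squared norm at most $2d$;
- the least singular value of $\mathbf G$ is at least $2\sqrt d$;
- $\|\mathbf V\|_F^2\le64\vartheta d^2$.

The first two conditions fail with probability $e^{-\Omega(d)}$, by standard Gaussian bounds [27, Chapters 2 and 6]. The third fails with probability at most $1/4$, by Lemma A.4 and Markov's inequality.

Let $V$ be spanned by the right singular vectors of $\mathbf R$ with singular value below $\sqrt d$. Lemma A.4 gives $\|\mathbf Rz_f\|\le2\delta d^{3/2}$, so
$$\operatorname{dist}(z_f,V)\le2\delta d\qquad(f\in\mathcal F). \tag{5}$$
Every unit vector $y\in V$ has $\|\mathbf Vy\|\ge\|\mathbf Gy\|-\|\mathbf Ry\|\ge\sqrt d$. Hence $\dim V\le64\vartheta d$. Enlarge $V$ to contain the vector $(a_i)$.

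**Discarding points.** Let $u_i$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Since $\sum_i\|u_i\|^2\le65\vartheta d$, at least half the indices have $\|u_i\|^2\le130\vartheta$. Give these indices independent multipliers $\xi_i$, uniform on $\{0,2\}$. Give the others $\xi_i=1$.

The matrix Rademacher inequality [30] yields
$$P\Big(\Big\|\sum_i(\xi_i-1)u_iu_i^\top\Big\|>\lambda\Big)\le2d\exp\{-\lambda^2/(260\vartheta)\}=o(1).$$
So a trial produces multipliers of which at least $d/8$ are zero and which satisfy
$$(1-\lambda)\|z\|^2\le\sum_i\xi_iz_i^2\le(1+\lambda)\|z\|^2\qquad(z\in V). \tag{6}$$
Replace $w_i$ by $\xi_iw_i$ and discard points of weight zero. The stage removes at least $n'/32$ points. Since $(a_i)\in V$, it multiplies $W$ by at most $1+\lambda$. There are therefore $O(\log n)$ stages, and $W=O(1)$ throughout.

**Recovery.** In each group, let $Ez$ be the $\xi$-weighted least-squares projection of $z$ onto $V$. It depends only on the retained coordinates and fixes $V$. By (6), $(1-\lambda)\|Ez\|^2\le\sum_i\xi_iz_i^2\le2\|z\|^2$. Thus $\|z-Ez\|\le3\operatorname{dist}(z,V)$.

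Undo the scaling by $a_i$ and use the identity outside the groups. This gives a linear map from values on the retained points to values on the previous points. Its norm between the two weighted $L_2$ spaces is at most $(1-\lambda)^{-1/2}$. By (5), its squared error on any $f\in\mathcal F$ is at most
$$\frac{n'}d\cdot\frac{2W}{n'}\cdot(6\delta d)^2=O(\delta^2d).$$

Let $R$ be the composition of these maps over all stages. Every partial composition has norm $O(1)$. By telescoping, the total error is $O(\delta\sqrt d\log n)\lesssim b^{1/2-1/p}$. The final weighted norm is $O(\|\cdot\|_\infty)$, which gives the first claim. ∎

*Proof of Theorem 1(ii).* Apply Lemma A.5 to the covariates of the arm and set $Tf=R(f|_S)$. The criterion $Q(f)=\frac12\|Y-Tf\|_N^2$ satisfies Lemma A.3 with $\beta=O(1)$. Its gradient is a measure on $S$ of total variation $O(1)$. One transport call with $\alpha=0$ therefore maximizes $\mu_f$ to within $O(1/n)$. So $O(n^2)$ calls minimize $Q$ to within $O(1/n)$. Lemma A.2 with $\varepsilon\lesssim b^{1/2-1/p}$ gives the result. ∎

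### A.4 Thinning and Proof of Proposition 4

**Lemma A.6 (Thinning).** *Given a signed measure $\mu$ with at most $n$ atoms, $O((n/b)\log^2n)$ successful trials of one call each produce a measure $\nu$ with at most $b$ atoms such that*
$$\|\nu\|\le\|\mu\|,\qquad\sup_{f\in\mathcal F}|\mu(f)-\nu(f)|\lesssim(b^{-1/p}+n^{-1})\|\mu\|.$$

*Proof.* Normalize so that $\|\mu\|=1$, and put $d=\lfloor b/2\rfloor$. If $d$ is below a large absolute constant, take $\nu=0$. Otherwise, delete any atom as soon as its absolute mass is below $n^{-2}$. All deletions together cost at most $1/n$.

While the number $n'$ of atoms exceeds $2d$, select the $d$ lightest. The total mass will remain at most one, so each selected atom has $|\mu_i|\le2/n'$. Perform a noise fit with $a_i=n'\mu_i/2$ and $\vartheta=1/100$. The trial succeeds if
$$\|g\|^2\le2d,\qquad\|r\|^2\ge d/4,\qquad\|r\|_\infty\le2\sqrt{\log d},\qquad\Big|\sum_ir_i\Big|\le3\sqrt d .$$
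For large $d$ this has probability at least $1/2$. Indeed, $0.81d\le\|g\|^2\le2d$ with probability tending to one, and $\|v\|^2\le0.16d$ with probability at least $15/16$. Lemma A.4(3) handles the last two conditions.

Replace each selected $\mu_i$ by $\mu_i(1+\lambda r_i)$, where $|\lambda|=1/(4\sqrt{\log d})$. Choose the sign of $\lambda$ so that $\lambda\sum_i|\mu_i|r_i\le0$. Since $|\lambda r_i|\le1/2$, the total mass does not increase. By Lemma A.4(1), the step changes $\mu(f)$ by at most $\delta d/n'$, uniformly over $\mathcal F$.

Consider the potential $\Psi=\sum_i\log(2n^2|\mu_i|)$, summed over the remaining atoms. Each term is nonnegative, even just before its deletion, and $\Psi=O(n'\log n)$. We have $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$. So each step lowers $\Psi$ by at least
$$\lambda^2d/16-3|\lambda|\sqrt d\ge c\,d/\log d$$
for an absolute constant $c>0$.

Once at most $n''$ atoms remain, only $O((n''/d)\log^2n)$ further steps are possible. Taking $n''=n$ bounds the number of trials. The steps with $n'\in(n''/2,n'']$ contribute error $O(\delta\log^2n)$. Summing over dyadic $n''$ gives $O(\delta\log^3n)\lesssim b^{-1/p}$. ∎

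Thinning followed by one transport call with $\alpha=0$ gives, for any such $\mu$, a function $h\in\mathcal F$ with
$$\sup_{f\in\mathcal F}\mu(f)-\mu(h)\lesssim(b^{-1/p}+n^{-1})\|\mu\|. \tag{7}$$

*Proof of Proposition 4.* Here $\|\mu_f\|\le1$. Apply Lemma A.3 with $\beta=4$, using (7) for each maximization. ∎

### A.5 Proof of Theorem 2

Fix an arm $a$. Put $W=\mathbf 1\{A=a\}$ and $\xi=W/\pi_a(X)$. For weights $\gamma=f/\eta$ on a set $S$, define
$$\|\gamma\|_S^2=\mathbb P_S(W\gamma^2),\qquad I_S=\sup_{h\in\mathcal F}|\mathbb P_S\{(1-W\gamma)h\}|.$$
Write $\|\gamma\|_n$ and $I_n$ for the same quantities on the whole sample.

**Computing the weights.** We first show that
$$I_S+\eta\|\gamma\|_S^2\le\mathbb P_Sf+\Delta(1+\|\gamma\|_S). \tag{8}$$
For $p\ge1$, this follows from (1) in every bag.

For $p<1$, let $S$ be the whole sample. Apply Lemma A.3 and (7) to $Q(f)=\mathbb P_n(Wf^2)/(2\eta)-\mathbb P_nf$, with $\beta=4n$, and set $\gamma_{a,i}=f(X_i)/\eta$. This is the scheme referred to in the theorem. Here $\mu_f=(1-W\gamma)\mathbb P_n$, so $\|\mu_f\|\le1+\|\gamma\|_n$ and $\mu_f(f)=\mathbb P_nf-\eta\|\gamma\|_n^2$. The conclusion of Lemma A.3 gives (8).

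In both cases the weights are computed without the outcomes.

**Imbalance and norm.** Condition on the covariates and apply Lemma A.1(a) in each set $S$. With probability $1-O(1/n)$ it holds in all of them, with $\zeta\le\Delta$. Let $v_S=(\mathbb P_S\xi^2)^{1/2}\le1/\kappa$. Applying the lemma to $|f|$, $f_+$ and $(-f)_+$, and using Cauchy–Schwarz, gives
$$\mathbb P_S|f|\le2\eta v_S\|\gamma\|_S+3\zeta,\qquad\mathbb P_Sf\le\eta v_S\|\gamma\|_S+2\sqrt{\zeta\,\mathbb P_S|f|}+2\zeta .$$

Put $\lambda=(\log n)^{-1/2}$, so that $\zeta\le\Delta\le\lambda^2\eta$. Use $2\sqrt{\zeta x}\le\lambda x+\zeta/\lambda$ and substitute in (8):
$$I_S/\eta+\|\gamma\|_S^2\le\{(1+2\lambda)v_S+\lambda\}\|\gamma\|_S+7\lambda .$$
Hence $\|\gamma\|_S^2\le v_S^2+O(\lambda)$ and $I_S=O(\eta)$. Averaging over the sets yields
$$I_n=O(\eta),\qquad\|\gamma\|_n^2\le\mathbb P_n\xi^2+O(\lambda). \tag{9}$$

**Part (i).** Since $\hat m_a-m_a\in2\mathcal F$,
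$$\Big|\frac1n\sum_i\hat\psi_i(a)-\mathbb P_nm_a-\mathbb P_n\{W\gamma(Y-m_a)\}\Big|\le2I_n. \tag{10}$$
Condition on the covariates, treatments and weights. The term $\mathbb P_n\{W\gamma(Y-m_a)\}$ then has mean zero and variance at most $\|\gamma\|_n^2/n$. Also $\mathbb P_nm_a$ has unconditional variance at most $1/n$. Together with (9), this proves (i).

**Part (ii).** Every $h$ in the span of $\mathcal F$ is a multiple of a member of $\mathcal F$. So (9) gives $\mathbb P_n(W\gamma h)\to Eh(X)$ in probability. Approximate $1/\pi_a$ by such functions in $L_2(P)$. Cauchy–Schwarz and the bound on $\|\gamma\|_n$ then give $\mathbb P_n(W\gamma/\pi_a)\to E[1/\pi_a]$. Since $\mathbb P_n\xi^2\to E[1/\pi_a]$ as well, (9) implies
$$\mathbb P_n\{W(\gamma-1/\pi_a)^2\}=o_p(1). \tag{11}$$
By the conditional variance bound, replacing $\gamma$ by $1/\pi_a$ in (10) costs $o_p(n^{-1/2})$. This proves the first relation in (2).

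The condition on $\eta$ forces $b\to\infty$. Lemma A.2, applied to the units used in step 3, shows that $\hat m_a$ is consistent. Assumption 2 makes $\{f^2:f\in\mathcal F\}$ a Glivenko–Cantelli class, so $\mathbb P_n(\hat m_a-m_a)^2=o_p(1)$. The difference between $\hat\psi_i(a)$ and its true-nuisance version is
$$(\hat m_a-m_a)(1-\xi)+W(\gamma-1/\pi_a)(Y-\hat m_a).$$
Its empirical mean square is $o_p(1)$ by (11). This proves the second relation. The remaining claims follow from the central limit theorem and Slutsky's lemma. ∎

### A.6 Proof of Theorem 3

The terms in $n$ are classical. Take $\pi_1=1/2$, $\mathcal G=\{0\}$, and for $\mathcal F$ a fixed Hölder ball of smoothness $1/p$ on $[0,1]$. The learners then carry no information about the distribution. The Fano and two-point bounds apply to every estimator [33, Chapter 2]. It remains to prove the terms in $b$.

**A small class that is large on every bag.** Let $X$ be uniform on $\{1,\dots,M\}$, where $M=n^4$. Write $\langle u,f\rangle=\sum_xu(x)f(x)$.

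By the restricted isometry property of random sign matrices [31], there are unit vectors $\varphi(x)\in\mathbb R^J$, with $J=O(b\log M)$, such that $\|\sum_xu(x)\varphi(x)\|\ge\|u\|_2/2$ for every $u$ with at most $b$ nonzero entries. For $r\in\{p,q\}$, put
$$\delta_r=(b\log M)^{-1/r},\qquad\mathcal B_r=\{x\mapsto\delta_r\sqrt b\;\beta^\top\varphi(x):\|\beta\|\le1\}.$$
These functions are bounded by one, and every such $u$ satisfies
$$\sup_{f\in\mathcal B_r}\langle u,f\rangle\ge\delta_r\sqrt b\,\|u\|_2/2. \tag{12}$$

The dual Sudakov inequality [32] states that the Euclidean unit ball has entropy $O\{(E\|g\|_*)^2/t^2\}$ at radius $t$ in any norm $\|\cdot\|_*$, where $g$ is standard Gaussian. Apply it on the span of the $\varphi(x)$, with $\|\beta\|_*=\max_x|\beta^\top\varphi(x)|$. The maximum-norm entropy of $\mathcal B_r$ is then
$$O(\delta_r^2\,b\log M/t^2)=O(\delta_r^{2-r}/t^2),$$
which is $O(t^{-r})$ for $t\ge\delta_r$. For $t<\delta_r$, refine a $\delta_r$-cover by a volume argument in dimension $J=O(\delta_r^{-r})$. This adds at most $J\log(3\delta_r/t)=O(t^{-r})$. So the entropy is $O(t^{-r})$ at all scales.

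**The instances.** Draw independent uniform signs $\chi$ and $\sigma(1),\dots,\sigma(M)$. For $\varepsilon_m,\varepsilon_\pi\in[0,1/4]$, let $Y\in\{-1,1\}$ and
$$\pi_1=\frac{1+\varepsilon_\pi\sigma}2,\qquad m_0=0,\qquad m_1=\chi\,\varepsilon_m(\sigma-\varepsilon_\pi).$$
Define
$$\mathcal F=\operatorname{conv}(\mathcal B_p\cup\{\pm m_1\}),\qquad\mathcal G=\operatorname{conv}(\mathcal B_q\cup\{\pm\varepsilon_\pi\sigma\}).$$
Adding one segment increases the entropy by $O(\log(e/t))$, up to a constant change of scale. The assumptions therefore hold for $L\ge L_0(p)$.

Fix reference learners for $\mathcal B_p$ and $\mathcal B_q$. The actual learner returns the reference answer whenever that answer is also a minimizer over the enlarged class. Otherwise it returns any minimizer.

**What the data reveal.** With probability $1-O(n^{-2})$ the $X_i$ are distinct, and we condition on this event. Given $\chi$ and $\sigma(X_i)=\sigma$, the probabilities of $(A_i,Y_i)=(1,y)$ and $(0,y)$ are
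$$\tfrac14(1+\varepsilon_\pi\sigma)\{1+y\chi\varepsilon_m(\sigma-\varepsilon_\pi)\}\qquad\text{and}\qquad\tfrac14(1-\varepsilon_\pi\sigma).$$
Each averages to $1/4$ over $\sigma$. The data are therefore independent of $\chi$.

Given the data and $\chi$, the signs $\sigma(x)$ remain independent. Their means are $\varepsilon_\pi+Y_i\chi\varepsilon_m(1-\varepsilon_\pi^2)$ at treated points, $-\varepsilon_\pi$ at control points, and zero elsewhere. All are at most $\varepsilon_\pi+\varepsilon_m$ in absolute value.

**What the learners reveal.** Run the scheme on the same data and random seed with the reference learners. This reference run depends only on the data and the seed.

For one of its calls with answer $f$, let $u(x)=\sum_{i:x_i=x}w_i\{y_i-f(x_i)\}$. By the first-order condition, $f$ maximizes $\langle u,\cdot\rangle$ over $\mathcal B_r$. It remains a minimizer over the enlarged class if the added function $h$ satisfies $|\langle u,h\rangle|\le\sup_{f'\in\mathcal B_r}\langle u,f'\rangle$.

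Put $z=\{2\log(2n^{k+1})\}^{1/2}$. Apply Hoeffding's inequality conditionally on the data, the seed and $\chi$. With probability at least $1-1/n$, every call of the reference run satisfies
$$|\langle u,\sigma\rangle|\le(\varepsilon_\pi+\varepsilon_m)\|u\|_1+z\|u\|_2 .$$
Use $\|u\|_1\le\sqrt b\,\|u\|_2$ and (12). Every reference answer is then also an actual answer, provided
$$\max\Big\{\frac{\varepsilon_m}{\delta_p},\frac{\varepsilon_\pi}{\delta_q}\Big\}\Big(2\varepsilon_\pi+\varepsilon_m+\frac z{\sqrt b}\Big)\le\frac12. \tag{13}$$
Under (13), induction over the calls shows that the actual and reference runs coincide with probability $1-O(1/n)$.

**The regression bound.** Take $\varepsilon_\pi=0$ and $\varepsilon_m=\delta_p/\{4(\sqrt{\delta_p}+z/\sqrt b)\}$. Then (13) holds, and
$$\varepsilon_m^2\gtrsim\min\{\delta_p,\,b\delta_p^2\}\gtrsim b^{-\max\{1/p,\,2/p-1\}}.$$
Given the data, the seed and $\chi$, the values of $m_1$ at unobserved points are independent and uniform on $\{\pm\varepsilon_m\}$. The reference output misses each by at least $\varepsilon_m$ with probability at least $1/2$. Its squared error is therefore at least $\varepsilon_m^2/4$ with probability $1-o(1)$.

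**The treatment effect bound.** Put $\rho=4(\sqrt{\delta_q}+z/\sqrt b)$, $\varepsilon_m=\delta_p/\rho$ and $\varepsilon_\pi=\delta_q/\rho$. Since $\delta_p\le\delta_q$, the left side of (13) is at most $3/16+1/4$. Since $q\ge1$, we have $\rho^2\lesssim\delta_q$. Hence
$$\varepsilon_m\varepsilon_\pi\gtrsim b^{-1/p},\qquad\varepsilon_\pi\gtrsim n^{-1/2}.$$

Now $\theta=\chi\varepsilon_m(\bar\sigma-\varepsilon_\pi)$, where $\bar\sigma=M^{-1}\sum_x\sigma(x)$ has variance $n^{-4}$. So $\chi\theta\le-\varepsilon_m\varepsilon_\pi/2$ with probability $1-o(1)$. The reference output is independent of $\chi$, so $\chi\hat\theta\ge0$ with probability at least $1/2$. Thus $|\hat\theta-\theta|\ge\varepsilon_m\varepsilon_\pi/2$ with probability at least $1/2-o(1)$.

Both conclusions transfer to the actual run. They hold on average over $(\chi,\sigma)$, so each holds with probability at least $1/3$ for some fixed $(\chi,\sigma)$. ∎
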